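# Sketching for Two-Stage Least Squares Estimation: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a regression is run on a sketch of $m$ rows in place of $n$ observations, inference requires the distribution of the sketching error. Lee and Ng (2020) used the theory of degenerate $U$-statistics to prove that this error is asymptotically normal for two-stage least squares (2SLS) with CountSketch. This paper derives their theorem from the Lindeberg–Feller theorem for independent summands. Once the assignment of observations to rows is held fixed, the rows of the sketch are independent, and only variances need to be computed. The argument yields two further results. First, finite second moments of the data suffice in place of fourth moments. Second, for $m\to\infty$, the condition $m/n\to0$ can be relaxed to $m/n^2\to0$, and no further.

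Keywords: sketching, two-stage least squares, CountSketch, Lindeberg condition

## 1 Introduction

Sketching lowers the cost of analyzing a large dataset by replacing it with a small number of random linear combinations of its rows. CountSketch (Charikar et al., 2004; Clarkson and Woodruff, 2017) is among the cheapest ways to do so: each observation receives a random sign and is added to one of $m$ randomly chosen buckets. Woodruff (2014) surveys its algorithmic guarantees.

Statistical work has since supplied distribution theory. Ahfock et al. (2021) and Wang et al. (2024) study sketched least squares with the data held fixed. Lee and Ng (2020, 2022) treat the data as random and allow the regressors to be endogenous. Their model, which is also ours, is
$$
y_i=X_i^T\beta_0+e_i,\qquad \mathbb E(Z_ie_i)=0,\qquad i=1,\dots,n, \tag{1}
$$
where $X_i$ contains $p$ regressors and $Z_i$ contains $q\ge p$ instruments. The main result of Lee and Ng (2020), their Theorem 3, is that $m^{1/2}$ times the difference between the sketched and full-sample 2SLS estimators is asymptotically normal. The limiting variance has the homoskedastic form even when the errors are heteroskedastic.

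In this paper, we give a shorter and more elementary proof of that theorem. The existing proof writes a sketched moment as a sum of dependent terms, one for each pair of observations. We write it as a sum of conditionally independent terms, one for each bucket. The ordinary central limit theorem describes a single bucket, and the Lindeberg–Feller theorem describes the sum over buckets.

Section 2 defines the estimators and Section 3 defines the sketch. Section 4 states the theorem, explains the argument, and relates it to earlier work. Section 5 finds the exact range of admissible sketch sizes. All proofs are in Appendix A; the proof of the main theorem is contained entirely in Appendix A.1.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E[Y;A]$ for $\mathbb E[Y1_A]$. The symbols $\to_p$ and $\to_d$ stand for convergence in probability and in distribution. The sketch size $m=m_n$ depends on $n$. The law $N(0,0)$ is the point mass at zero.

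## 2 Two-Stage Least Squares Estimators

Stack the observations as the rows of $y$, $X$, $Z$ and $e$. The full-sample estimator is
$$
\hat\beta:=\big(X^TZ(Z^TZ)^{-1}Z^TX\big)^{-1}X^TZ(Z^TZ)^{-1}Z^Ty. \tag{2}
$$
For an $m\times n$ matrix $\Pi$, the sketched estimator $\tilde\beta$ is given by the same formula applied to $(\tilde y,\tilde X,\tilde Z):=(\Pi y,\Pi X,\Pi Z)$. An estimator is set to zero if a required inverse does not exist. The proof shows that this event has vanishing probability.

**Assumption 1.** (i) The observations $(y_i,X_i,Z_i)$ are i.i.d. draws from a fixed distribution, with $y_i=X_i^T\beta_0+e_i$ and $p\le q$. (ii) $y_i$, $\|X_i\|$ and $\|Z_i\|$ have finite second moments, and $\mathbb E(e_i^2)>0$. (iii) $\mathbb E(Z_ie_i)=0$, the matrix $\mathbb E(Z_iZ_i^T)$ is invertible, and the rank of $\mathbb E(Z_iX_i^T)$ is $p$.

This is Assumption 1(i)–(iii) of Lee and Ng (2020), with fourth moments weakened to second moments. Homoskedasticity is not assumed. Define
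$$
V_0:=\mathbb E(e_i^2)\Big[\mathbb E(X_iZ_i^T)\,[\mathbb E(Z_iZ_i^T)]^{-1}\,\mathbb E(Z_iX_i^T)\Big]^{-1}. \tag{3}
$$

## 3 CountSketch

**Assumption 2 (CountSketch).** The entries of $\Pi$ are $\Pi_{ki}=s_i1\{h(i)=k\}$, where each $s_i$ is uniform on $\{-1,1\}$ and each $h(i)$ is uniform on $[m]$. These $2n$ variables are mutually independent and independent of the data.

We call $h$ the assignment, $B_k:=\{i:h(i)=k\}$ the $k$-th bucket, and $N_k:=|B_k|$ its size.

Assumption 4 of Lee and Ng (2020) describes the same matrix through its columns. These are i.i.d., and each has a single entry $\pm1$ in a uniformly distributed position. Their mean-zero condition on the signs is understood as $\mathbb E(\Pi_{ki})=0$, as in their definition of CountSketch and in their proof. Each column is then uniform on the $2m$ signed coordinate vectors, which is Assumption 2.

## 4 Statistical Properties of Sketched 2SLS Estimators

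The following statement contains Theorem 3 of Lee and Ng (2020). Both the data and the sketch are random.

**Theorem 1.** *Under Assumptions 1 and 2, if $m\to\infty$ and $m/n\to0$, then*
$$
m^{1/2}(\tilde\beta-\hat\beta)\to_d N(0,V_0). \tag{4}
$$

To see the idea, let $u$ and $v$ be two columns of $(Z,X,e)$. The definition of $\Pi$ gives
$$
u^T\Pi^T\Pi v=\sum_{k=1}^m\Big(\sum_{i\in B_k}s_iu_i\Big)\Big(\sum_{j\in B_k}s_jv_j\Big). \tag{5}
$$
Given $h$, the $m$ products are independent, because they involve disjoint sets of observations. By the central limit theorem, a rescaled product is close in distribution to a product of two jointly normal variables. After the terms with $i=j$ are removed, its second moment converges as well. These two facts imply uniform integrability of the squares. As no bucket dominates, Lindeberg's condition follows without a bound on any higher moment.

This also explains the form of $V_0$. When $u$ is an instrument and $v=e$, the two normal factors are uncorrelated and therefore independent. The variance of their product is $\mathbb E(u_i^2)\mathbb E(e_i^2)$, however $e_i^2$ may depend on $Z_i$.

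Lee and Ng (2020) instead apply the central limit theorem of Hall (1984) for degenerate $U$-statistics, which rests on martingale limit theory. To check its hypothesis, their Lemmas 12 and 13 compute the second and fourth moments of a kernel and the second moment of its contraction. Lee and Ng (2022) retain this method and extend it to other projections with i.i.d. columns. Wang et al. (2024) obtain CountSketch limits for fixed data and growing $m$, again through moment calculations for a degenerate $U$-statistic. Our proof dispenses with Hall's theorem, the contraction and the fourth moment. The passage from sketched moments to the estimator is the standard linearization, which Lee and Ng also use.

The ingredients of our argument have precedents. Ahfock et al. (2021) show that the rows of a CountSketch are asymptotically Gaussian when $m$ is fixed. Ho and Shieh (2006) and Zaremba et al. (2013) deliberately average degenerate $U$-statistics over blocks in order to obtain a normal limit. Sums of independent random functions of cell counts are studied in the theory of random allocations (e.g., Mirakhmedov, 1990). We invoke none of these results. Our contribution is to observe that CountSketch of i.i.d. data has this block structure, and that two variance calculations then prove the theorem.

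Setting $Z=X$ gives the result for ordinary least squares (OLS).

**Corollary 1.** *If the conditions of Theorem 1 hold with $Z_i=X_i$, then*
$$
m^{1/2}(\tilde\beta_{OLS}-\hat\beta_{OLS})\to_d N\big(0,\ \mathbb E(e_i^2)[\mathbb E(X_iX_i^T)]^{-1}\big).
$$

### 4.1 Inference on $\beta_0$

The variance $V_0$ can be estimated from the sketch alone by
$$
\tilde V:=\|\tilde y-\tilde X\tilde\beta\|^2\big(\tilde X^T\tilde Z(\tilde Z^T\tilde Z)^{-1}\tilde Z^T\tilde X\big)^{-1}.
$$

**Corollary 2.** *Under the conditions of Theorem 1, $\tilde V\to_pV_0$. If also $\mathbb E(e_i^2\|Z_i\|^2)<\infty$, then*
$$
m^{1/2}\tilde V^{-1/2}(\tilde\beta-\beta_0)\to_dN(0,I_p).
$$

Finite fourth moments imply the additional condition, so this recovers Corollary 2 of Lee and Ng (2020).

## 5 Extensions and Future Research

In practice $m$ may be a sizable fraction of $n$. It is as large as one quarter in the empirical example of Lee and Ng (2020). A closer look at the bucket sizes shows that (4) remains valid in that regime, and identifies where it fails.

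**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $m\to\infty$. Then (4) holds if and only if $m/n^2\to0$.*

Theorem 2 concerns centering at $\hat\beta$. Centering at $\beta_0$, as in Corollary 2, still uses $m/n\to0$ to make the sampling error of $\hat\beta$ negligible.

Our method relies on each observation entering exactly one row of the sketch. It therefore does not cover the denser projections treated by Lee and Ng (2022), and it does not give the fixed-data results of Wang et al. (2024). It would be useful to have equally short arguments in those settings.

## A Proofs

### A.1 Proof of Theorem 1

We first deduce the theorem from Lemma 3 below, a limit theorem for one sketched inner product.

*Proof of Theorem 1.* Let $W:=(Z,X,e)$, with rows $W_i^T$, and put
$$
\Sigma:=\mathbb E(W_iW_i^T),\qquad \hat S:=W^TW/n,\qquad \tilde S:=W^T\Pi^T\Pi W/n.
$$
The law of large numbers gives $\hat S\to_p\Sigma$. Lemma 3, applied to each entry, gives $\tilde S-\hat S=O_p(m^{-1/2})$.

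With subscripts denoting blocks, let
$$
\Xi(S):=(S_{XZ}S_{ZZ}^{-1}S_{ZX})^{-1}S_{XZ}S_{ZZ}^{-1}.
$$
By Assumption 1(iii), this rational function is well defined and Lipschitz on a ball around $\Sigma$. With probability tending to one, the ball contains $\hat S$ and $\tilde S$. Then $\hat\beta=\beta_0+\Xi(\hat S)\hat S_{Ze}$ and $\tilde\beta=\beta_0+\Xi(\tilde S)\tilde S_{Ze}$, so
$$
m^{1/2}(\tilde\beta-\hat\beta)=\Xi(\tilde S)\,m^{1/2}(\tilde S_{Ze}-\hat S_{Ze})+m^{1/2}\{\Xi(\tilde S)-\Xi(\hat S)\}\hat S_{Ze}.
$$
The last term is $O_p(1)o_p(1)$ because $\Sigma_{Ze}=0$. Lemma 3 with $u=Zc$ and $v=e$, for each $c\in\mathbb R^q$, and the Cramér–Wold device give
$$
m^{1/2}(\tilde S_{Ze}-\hat S_{Ze})\to_dN(0,\Sigma_{ee}\Sigma_{ZZ}).
$$
Since $\Xi(\tilde S)\to_p\Xi(\Sigma)$ and $\Sigma_{ee}\,\Xi(\Sigma)\Sigma_{ZZ}\Xi(\Sigma)^T=V_0$, Slutsky's lemma yields (4). ∎

Besides the law of large numbers and the i.i.d. central limit theorem, Lemma 3 uses two textbook facts.

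**Lemma 1** (Lindeberg–Feller; van der Vaart, 1998, Proposition 2.27). *For each $n$, let $Y_{n1},\dots,Y_{nm}$ be independent with mean zero and finite variance. Suppose that $\sum_k\mathbb E(Y_{nk}^2)\to\tau^2\in[0,\infty)$ and that $\sum_k\mathbb E[Y_{nk}^2;|Y_{nk}|>\varepsilon]\to0$ for every $\varepsilon>0$. Then $\sum_kY_{nk}\to_dN(0,\tau^2)$.*

**Lemma 2** (Billingsley, 1999, Theorem 3.6). *Let $Y_r$ and $Y$ be nonnegative and integrable. If $Y_r\to_dY$ and $\mathbb E(Y_r)\to\mathbb E(Y)$, then $\sup_r\mathbb E[Y_r;Y_r>K]\to0$ as $K\to\infty$.*

**Lemma 3.** *Let $(u_i,v_i)$, $i\ge1$, be i.i.d. with finite second moments, and let $\Pi$ be a CountSketch independent of them. If $m\to\infty$ and $m/n\to0$, then*
$$
T_n:=\frac{m^{1/2}}{n}\big(u^T\Pi^T\Pi v-u^Tv\big)\to_dN(0,\tau^2),\qquad \tau^2:=\mathbb E(u_1^2)\mathbb E(v_1^2)+[\mathbb E(u_1v_1)]^2.
$$

*Proof.* The terms with $i=j$ in (5) add up to $u^Tv$. Hence
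$$
T_n=\sum_{k=1}^ma_k\,\xi(B_k),\qquad a_k:=\frac{m^{1/2}N_k}{n},\qquad \xi(B):=\frac1{|B|}\sum_{i,j\in B,\ i\ne j}s_is_ju_iv_j,
$$
where $\xi(\emptyset):=0$.

*Step 1: one bucket.* Extend the signs to an infinite i.i.d. sequence and let $\xi_r:=\xi([r])$. Each summand of $\xi_r$ is square integrable, since $u_i$ and $v_j$ are independent for $i\ne j$. Because of the signs, the summands have mean zero, and those indexed by $(i,j)$ and $(i',j')$ are orthogonal unless $\{i,j\}=\{i',j'\}$. Thus, for $r\ge1$,
$$
\mathbb E(\xi_r)=0,\qquad \mathbb E(\xi_r^2)=(1-1/r)\,\tau^2. \tag{6}
$$
Let $(G,H)$ be a centered normal vector with the same second moments as $(u_1,v_1)$. As $r\to\infty$, the central limit theorem and the law of large numbers give
$$
\xi_r=\Big(r^{-1/2}\sum_{i\le r}s_iu_i\Big)\Big(r^{-1/2}\sum_{i\le r}s_iv_i\Big)-\frac1r\sum_{i\le r}u_iv_i\ \to_d\ GH-\mathbb E(GH).
$$
The limit has second moment $\tau^2$, by the Gaussian identity $\mathbb E(G^2H^2)=\mathbb E(G^2)\mathbb E(H^2)+2[\mathbb E(GH)]^2$. In view of (6), Lemma 2 applies to $\xi_r^2$ and gives
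$$
L(K):=\sup_r\mathbb E[\xi_r^2;|\xi_r|>K]\to0\quad\text{as }K\to\infty. \tag{7}
$$

*Step 2: the bucket sizes.* Since $\sum_ka_k=m^{1/2}$,
$$
R_n:=\sum_k(a_k-m^{-1/2})^2=\sum_ka_k^2-1.
$$
Each $N_k$ is binomial with parameters $(n,1/m)$, so $\mathbb E(R_n)=(m/n)^2\operatorname{Var}(N_1)\le m/n$. Call $h$ *balanced* if $R_n\le(m/n)^{1/2}$. By Markov's inequality, $h$ is balanced with probability at least $1-(m/n)^{1/2}$, which tends to one. Along any sequence of balanced assignments,
$$
\sum_ka_k^2\to1,\qquad a^*:=\max_ka_k\le m^{-1/2}+R_n^{1/2}\to0. \tag{8}
$$

*Step 3: the sum over buckets.* Fix a balanced assignment $h_n$ for each large $n$, and condition on $h=h_n$. The buckets are disjoint, so the $\xi(B_k)$ are independent, and $\xi(B_k)$ has the law of $\xi_{N_k}$. By (6) and (8),
$$
\sum_ka_k^2\,\mathbb E(\xi_{N_k}^2)=\tau^2\frac m{n^2}\sum_kN_k(N_k-1)=\tau^2\Big(\sum_ka_k^2-\frac mn\Big)\to\tau^2.
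$$
By (7) and (8), for every $\varepsilon>0$,
$$
\sum_ka_k^2\,\mathbb E\big[\xi_{N_k}^2;\,a_k|\xi_{N_k}|>\varepsilon\big]\le L(\varepsilon/a^*)\sum_ka_k^2\to0.
$$
Lemma 1 therefore gives $\mathbb E[f(T_n)\mid h=h_n]\to\int f\,dN(0,\tau^2)$ for every bounded continuous $f$. The sequence $h_n$ was arbitrary, so for each $f$ the convergence is uniform over balanced assignments. These have total probability tending to one, and averaging over $h$ completes the proof. ∎

### A.2 Proof of Corollary 1

When $Z=X$, formula (2) is the OLS estimator and (3) reduces to $\mathbb E(e_i^2)[\mathbb E(X_iX_i^T)]^{-1}$. ∎

### A.3 Proof of Corollary 2

The proof of Theorem 1 shows that $\tilde S\to_p\Sigma$, and hence that $d:=\tilde\beta-\beta_0\to_p\Xi(\Sigma)\Sigma_{Ze}=0$. Therefore
$$
\tilde V=\big(\tilde S_{ee}-2d^T\tilde S_{Xe}+d^T\tilde S_{XX}d\big)\big(\tilde S_{XZ}\tilde S_{ZZ}^{-1}\tilde S_{ZX}\big)^{-1}\to_pV_0.
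$$
If $\mathbb E(e_i^2\|Z_i\|^2)<\infty$, then $\hat S_{Ze}=O_p(n^{-1/2})$, so $m^{1/2}(\hat\beta-\beta_0)=O_p((m/n)^{1/2})=o_p(1)$. Since $V_0$ is positive definite, the claim follows from Theorem 1 and Slutsky's lemma. ∎

### A.4 Proof of Theorem 2

*Sufficiency.* The proof of Theorem 1 uses $m/n\to0$ only in Steps 2 and 3 of Lemma 3, so it is enough to adapt those steps. Write $(x)_j:=x(x-1)\cdots(x-j+1)$ and $b_k:=m(N_k)_2/(n)_2$. Then
$$
\sum_kb_k=m\binom n2^{-1}\sum_{i<j}1\{h(i)=h(j)\}.
$$
The indicators are pairwise independent with mean $1/m$. Hence $\sum_kb_k$ has mean one and variance at most $m/\binom n2\to0$. Moreover, the identities $(x)_2^2=(x)_4+4(x)_3+2(x)_2$ and $\mathbb E[(N_k)_j]=(n)_j/m^j$ give
$$
\mathbb E\Big(\sum_kb_k^2\Big)\le\frac1m+\frac4n+\frac{2m}{n(n-1)}\to0.
$$
Put $b^*:=\max_kb_k$. It follows that, for some $\eta_n\to0$, the inequality $|\sum_kb_k-1|+b^*\le\eta_n$ holds with probability tending to one. Take this inequality as the new definition of a balanced assignment.

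In Step 3, the conditional variance now equals $\tau^2(1-1/n)\sum_kb_k\to\tau^2$. Buckets with $N_k\le1$ contribute zero, and all others satisfy $a_k^2\le2b_k$. The Lindeberg sum is thus at most $2L(\varepsilon/\sqrt{2b^*})\sum_kb_k\to0$. Lemma 1 and averaging over $h$ give the conclusion of Lemma 3, and (4) follows.

*Necessity.* Suppose that $m\ge cn^2$ along a subsequence, for some $c>0$. For large $n$ in that subsequence,
$$
\mathbb P(h\text{ is injective})\ge(1-n/m)^n\ge\big(1-1/(cn)\big)^n\to\exp(-1/c)>0.
$$
When $h$ is injective, $\Pi^T\Pi=I_n$ and $\tilde\beta=\hat\beta$. Any limit law of $m^{1/2}(\tilde\beta-\hat\beta)$ must then have an atom at zero, whereas $N(0,V_0)$ has none. ∎
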